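# RAY MAJORANTS FOR GENERALIZED GRADIENTS ON NON-SOLID ORLICZ SPACES OF $(p,q)$-GROWTH: NECESSITY AND LOWER BOUNDS IN THE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be a Young function on $\mathbb R^m$, $m\ge2$, with $t^pM(u)\le M(tu)\le t^qM(u)$ for $t\ge1$, where $1<p\le q<\infty$. Nguyêñ and Pączka studied the functional $G(x)=\int_\Omega g(s,x(s))\,d\mu(s)$ on $L^M$ under the condition that $\partial_Cg(s,u)$ lies, up to a fixed segment, in $b$ times the balanced convex hull of $\partial M([-1,1]u)$. We prove that, for nonatomic $\mu$, this sufficient condition for the Lipschitz continuity of $G$ on balls becomes necessary if $M$ may be replaced by another Young function of the same space. We then estimate the least constant $b$ that serves all normalized integrands. Up to factors depending on $p,q$, it is at least $m$ for every $M$. It is at most $md$ if the sublevel sets of $M$ are within Banach–Mazur distance $d$ of an ellipsoid. The first bound is attained by all unconditional $M$, and the second by some $M$ whenever $1\le d\le\sqrt{m/\log m}$. Necessity fails in every infinite-dimensional separable Banach space, and it can fail in the plane when $p=1$.

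2020 *Mathematics Subject Classification*: Primary 49J52, 46E30; Secondary 52A23, 52A41.

*Key words and phrases*: generalized gradient, Lipschitz integral functional, non-solid Orlicz space, majorant condition, convex hull of a curve.

**Introduction.** We determine how far the growth condition of H. T. Nguyêñ and D. Pączka [17, Corollary 5.1] can be made to reach. Let $N$ be a generalized Young function on $\Omega\times\mathbb R^m$. Under a $\Delta_2$-condition and measurability assumptions, they show that $G$ is Lipschitz on the balls of $L^N$, and that $\partial_CG(x)$ consists of selections of $\partial_Cg(\cdot,x(\cdot))$, provided that
$$\partial_Cg(s,u)\subset[-1,1]z(s)+b\,\overline{\rm bco}\,\partial N(s,[-1,1]u)\tag{$B_m$}$$
for some $z\in L^{N^*}$ and $b>0$. For $m=1$ this is essentially the condition of R. Płuciennik, S. Tian and Y. Wang [18]. For $m\ge2$ it looks very restrictive, because the majorant uses subgradients along one line only. With $N(u)=|u|^2$ it excludes even $g(u)=u_1u_2$.

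An Orlicz space, however, has many Young functions. Suppose that it has one, $M$, of $(p,q)$-growth with $1<p\le q<\infty$. Theorem 3.2 produces an equivalent $N$ whose subgradients spread in all directions along every ray. Consequently, for nonatomic measures, every integral functional with locally Lipschitz integrand that is Lipschitz near the origin of $L^M$ satisfies $(B_m)$ for a suitable Young function of this space (Theorem 3.3).

Our main results are lower bounds for the cost of this change. Let $\beta(M)$ be the optimal constant, defined in (1.4). Then
$$c\,m\le\beta(M)\le C\,m\,d(M)\le C\,m^{3/2},$$
where $d(M)$ measures the distance of the sublevel sets of $M$ from ellipsoids. The left inequality holds for every such $M$ (Theorem 4.3). It is sharp for unconditional $M$, and it rules out an infinite-dimensional version of Theorem 3.3. The factor $d(M)$ cannot be removed (Theorem 5.2). The worst case is thereby determined up to a factor $\sqrt{\log m}$, a gap that we do not close.

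Later work on Clarke subgradients of integral functionals, such as that of E. Giner [10] and E. Giner and J.-P. Penot [11], concerns the subdifferential formula itself. We know of no earlier converse or lower bound for $(B_m)$ with $m\ge2$.

The closest geometric result is F. Nazarov's theorem, published by M. Ghomi and J. Wenk [9, Theorem 5.1]: the convex hull of a curve of length $\ell$ in $\mathbb R^m$ has inradius at most $C\ell m^{-3/2}$. For $M(u)=|u|^2$ it forces $b\ge cm^{3/2}$ if $\nabla N$ has a dimension-free Lipschitz constant. Theorem 3.2 shows that this bound is false for general convex $N$, and Theorem 4.3 gives the correct one. From Nazarov we borrow the idea of estimating the Gaussian measure of the polar of a curve. The random bodies of Section 5 follow the method of E. Gluskin [12], and Step 3.3 is Krasnosel'skij's splitting argument (see [3]).

Section 1 fixes notation and states the results we quote. Section 2 contains two geometric lemmas. Section 3 treats the upper bounds and necessity, and Sections 4–5 the lower bounds. Section 6 gives the counterexample for $p=1$.

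**1. Terminology and quoted results.** Throughout, $(\Omega,\mathfrak A,\mu)$ is a complete $\sigma$-finite measure space with $\mu(\Omega)>0$, and $E$ is a separable real Banach space. Except in Section 6, $1<p\le q<\infty$. The letters $c,C$ denote positive constants depending at most on $p,q$.

We write $\partial_C$ for Clarke's generalized gradient [8], ${\rm bco}$ for the balanced convex hull, and $B^\circ$ for the polar of $B$. Closures in $E^*$ are weak\* closures. In $\mathbb R^n$, the symbol $|\cdot|$ denotes both the Euclidean norm and volume, and $B_r^n$ is the unit ball of $\ell_r^n$. A *body* is a compact convex set, symmetric about $0$, with nonempty interior.

A *Young function* is a continuous even convex function $M\colon E\to[0,\infty)$ with $M(0)=0$ and bounded sublevel sets. It has *$(p,q)$-growth* if
$$t^pM(u)\le M(tu)\le t^qM(u)\qquad(t\ge1,\ u\in E).\tag{1.1}$$
For $\tau>0$ let $\|\cdot\|_\tau$ be the norm with unit ball $K_\tau:=\{M\le\tau\}$. Then (1.1) gives
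$$\tau\min\{\|u\|_\tau^p,\|u\|_\tau^q\}\le M(u)\le\tau\max\{\|u\|_\tau^p,\|u\|_\tau^q\}.\tag{1.2}$$
Since $\tau\|u\|_\tau\le\max\{\tau,M(u)\}$, the convex conjugate $M^*$ satisfies
$$M^*\le\tau\quad\text{on }\tau K_\tau^\circ.\tag{1.3}$$

Put
$$D_M(u):=\{\xi\in E^*:M^*(\xi)\le M(u)\},\qquad R_N(u):=\overline{\rm bco}\,\partial N([-1,1]u).$$
A locally Lipschitz function $g\colon E\to\mathbb R$ is *normalized* if $g(0)=0$ and $\partial_Cg(u)\subset D_M(u)$ for all $u$. The constant we study is
$$\beta(M):=\inf\{b>0:\ D_M(u)\subset bR_N(u)\text{ for all }u,\text{ for some Young function }N\text{ with }M\le N\le2M\}.\tag{1.4}$$
For $E=\mathbb R^m$, let $d(M)$ be the supremum over $\tau$ of the Banach–Mazur distance between $K_\tau$ and $B_2^m$. John's theorem gives $d(M)\le\sqrt m$. A function on $\mathbb R^m$ is *unconditional* if it is invariant under changes of sign of the coordinates.

A *generalized Young function* is a function $M(s,u)$ that is measurable in $s$ and a Young function in $u$. The space $L^M$ carries the Luxemburg norm.

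We use the following known results.

(F1) Let $F\colon\mathbb R^n\to\mathbb R$ be convex. Then $F$ has a second-order Taylor expansion almost everywhere, and $\int_B\det D^2F\le|\partial F(B)|$ for compact $B$ (see [16, Section 4]). For $n\ge2$, the set $\{w:\dim\partial F(w)\ge2\}$ has $\sigma$-finite $(n-2)$-dimensional Hausdorff measure [1].

(F2) (Santaló, Bourgain–Milman [4, 6].) Every body $B\subset\mathbb R^n$ satisfies
$$c/n\le(|B|\,|B^\circ|)^{1/n}\le|B_2^n|^{2/n}\le C/n.$$

(F3) (Kashin [13].) There is an absolute $\kappa\in(0,\frac12]$ such that, for each $m$, some linear functionals $\ell_1,\dots,\ell_{2m}$ on $\mathbb R^m$ satisfy
$$\frac1{2m}\sum_i\ell_i(u)^2=|u|^2,\qquad\frac1{2m}\sum_i|\ell_i(u)|\ge2\kappa|u|.$$

(F4) (Lozanovskij [15].) After a positive rescaling of the coordinates, an unconditional norm on $\mathbb R^m$ satisfies $\frac1m\sum_i|u_i|\le\|u\|\le\max_i|u_i|$.

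(F5) (See [2, 14].) If $X,X'$ are independent centred Gaussian elements of $C[0,1]$, then $\mathbb P(\|X+X'\|_\infty\le\varepsilon)\le\mathbb P(\|X\|_\infty\le\varepsilon)$. Brownian motion $W$ on $[0,1]$ satisfies $\mathbb P(\|W\|_\infty\le\varepsilon)\ge\frac8{3\pi}\exp(-\pi^2/(8\varepsilon^2))$.

(F6) (Borwein–Wang [5].) On every separable Banach space there is a 1-Lipschitz function whose generalized gradient is the dual unit ball at every point.

**2. Auxiliary lemmas on subgradients along rays.** By a *curve* we mean a continuous piecewise affine map $\gamma\colon[0,1]\to\mathbb R^n$ with $\gamma(0)=0$. Put
$$\mathcal E(\gamma):=\Big(\det\int_0^1\gamma'(t)\otimes\gamma'(t)\,dt\Big)^{1/(2n)}.$$
The first lemma finds a ray along which the subgradients are controlled by a curve with small $\mathcal E$. No smoothness is assumed.

LEMMA 2.1. *Let $\|\cdot\|$ be a norm on $\mathbb Re\oplus H$, where $H=\mathbb R^n$ and $\|e\|=1$, and let $B$ be the unit ball of $H$. Let $0<\delta\le\frac12$, and let $F$ be a finite nonnegative convex function with $F(w)\le\|w\|^p+\delta^p$ for $\|w\|\le6$. Then there are $u\in e+B$ and a curve $\gamma$ in $H^*$ such that*
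$$\partial F([0,1]u)|_H\subset{\rm bco}\,\gamma([0,1])+C\delta^{p-1}B^\circ,\qquad\mathcal E(\gamma)\le C\big(|B^\circ|/|B|\big)^{1/(2n)}.$$

*Proof.* If $\delta\le r\le1$, $\|w\|\le4r$ and $\xi\in\partial F(w)$, then $r\|\xi\|\le\sup\{F(v):\|v\|\le5r\}$. Hence
$$\|\xi\|\le Cr^{p-1}.\tag{2.1}$$
The rest of the argument consists of Steps 2.1–2.4.

*Step 2.1: Choice of the ray.* The function
$$\Psi(y):=\int_\delta^2F(t(e+y))\,t^{-2}\,dt\qquad(y\in H)$$
is convex. Since $p>1$, we have $0\le\Psi\le C$ on $2B$, and so $\partial\Psi(B)\subset CB^\circ$. By (F1), on a subset of $B$ of positive measure $\Psi$ has a second-order expansion whose Hessian $Q$ satisfies
$$\det Q\le C^n|B^\circ|/|B|.\tag{2.2}$$
The set $\{\dim\partial F\ge2\}$ has $\sigma$-finite $(n-1)$-dimensional measure. Its image under the locally Lipschitz map $t(e+y)\mapsto y$, $t>0$, is therefore null in $H$. So we can fix $y\in B$ satisfying (2.2) such that, for $u:=e+y$, every $\partial F(tu)$ with $t>0$ is a point or a segment.

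*Step 2.2: Increments of the gradient.* Fix $\theta\in H$ and put
$$f(t,h):=F(tu+h\theta),\qquad\Delta_h(t):=f(t,h)+f(t,-h)-2f(t,0).$$
The quantity $\Delta_h(t)$ is nonnegative and nondecreasing in $h\ge0$. The expansion of $\Psi$ at $y$ gives
$$\int_\delta^2\Delta_{th}(t)\,t^{-2}\,dt=h^2\langle Q\theta,\theta\rangle+o(h^2).$$
For $I=[t',t'']\subset(\delta,2)$ with $t''\le2t'$, put $\omega(I):=\liminf_{h\downarrow0}h^{-2}\int_I\Delta_h$. On $I$ we have $t^{-2}\Delta_{th}(t)\ge\frac14(t')^{-2}\Delta_{t'h}(t)$. Thus any finite family of non-overlapping intervals of this kind satisfies
$$\sum_i\omega(I_i)\le4\langle Q\theta,\theta\rangle.\tag{2.3}$$

Suppose that $F$ is differentiable at $t'u$ and $t''u$, and put $\eta:=\nabla F(t''u)-\nabla F(t'u)$. We claim that
$$\langle\eta,\theta\rangle^2\le\langle\eta,u\rangle\,\omega(I).\tag{2.4}$$
For $\lambda\in\mathbb R$, convexity gives
$$0\le\int_I\big[f(t+\lambda h,h)+f(t-\lambda h,-h)-2f(t,0)\big]dt=\int_I\Delta_h+V(t'')-V(t'),$$
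where $V(t):=\int_0^{\lambda h}[f(t+r,h)-f(t-r,-h)]\,dr$. If $F$ is differentiable at $tu$, then
$$V(t)=h^2\langle\nabla F(tu),\lambda^2u+2\lambda\theta\rangle+o(h^2).$$
Hence $\omega(I)+2\lambda\langle\eta,\theta\rangle+\lambda^2\langle\eta,u\rangle\ge0$ for all $\lambda$, which proves (2.4).

*Step 2.3: Points of non-differentiability.* We claim that $\xi\mapsto\langle\xi,u\rangle$ is injective on $\partial F(t_*u)$ for every $t_*\in(\delta,2)$. Otherwise this set is a nondegenerate segment $[\xi^-,\xi^+]$ on which $\langle\cdot,u\rangle$ is constant. Then $t\mapsto F(tu)$ is differentiable at $t_*$, and some $\theta\in H$ satisfies $\langle\xi^+-\xi^-,\theta\rangle=1$. The subgradient inequalities for $\xi^+$ and $\xi^-$ yield
$$\Delta_h(t)\ge h-o(|t-t_*|),$$
with an error term independent of $h$. Integrate over $|t-t_*|\le Lh$, where $L$ is arbitrary. This gives $\omega(I)\ge2L$ for a short interval $I$ around $t_*$, contrary to (2.3).

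Let $T\subset(\delta,2)$ be the co-countable set on which $t\mapsto F(tu)$ is differentiable. By the claim, $F$ is differentiable at $tu$ for $t\in T$. Now let $t_*\in(\delta,2)\setminus T$. Every one-sided cluster point of $\nabla F(tu)$, as $t\to t_*$ in $T$, belongs to $\partial F(t_*u)$. Its value at $u$ is the corresponding one-sided derivative of $F(tu)$, so it is the corresponding endpoint of that segment. Therefore
$$\partial F(tu)\subset\overline{\rm co}\,\nabla F(Tu)\qquad(\delta<t<2).\tag{2.5}$$

*Step 2.4: The curve.* By (2.1), the set $\nabla F(Tu)$ is bounded. Choose $t_0<\dots<t_k$ in $T$, with $k\ge1$, $t_0\le2\delta$ and $t_i\le2t_{i-1}$, such that the points $\xi_i:=\nabla F(t_iu)$ form a $\delta^{p-1}$-net of this set. Put
$$\sigma_i:=\langle\xi_i-\xi_{i-1},u\rangle+1/k>0,\qquad\sigma:=\sum_{i=1}^k\sigma_i\le C.$$
Let $\gamma$ pass through the points $(\xi_i-\xi_0)|_H$ in order, spending time $\sigma_i/\sigma$ on its $i$th edge. By (2.3) and (2.4),
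$$\int_0^1\langle\gamma',\theta\rangle^2\,dt=\sigma\sum_i\frac{\langle\xi_i-\xi_{i-1},\theta\rangle^2}{\sigma_i}\le4\sigma\langle Q\theta,\theta\rangle\qquad(\theta\in H).$$
Together with (2.2), this bounds $\mathcal E(\gamma)$. By (2.1), $\xi_0$ and all elements of $\partial F([0,\delta]u)$ have norm at most $C\delta^{p-1}$. The asserted inclusion now follows from (2.5). ∎

LEMMA 2.2. *A curve $\gamma$ that spans $\mathbb R^n$ lies in a symmetric polytope $\Pi$ with at most $4n^4$ vertices and $|\Pi|^{1/n}\le Cn^{-3/2}\mathcal E(\gamma)$.*

*Proof.* The statement is invariant under invertible linear maps. We may therefore assume that the coordinates of $\gamma'$ are orthonormal in $L^2[0,1]$, so that $\mathcal E(\gamma)=1$. Bessel's inequality gives $|\gamma(t)-\gamma(t')|\le|t-t'|^{1/2}$. Since $n^{-3/2}B_2^n\subset n^{-1}B_1^n$, the curve lies in
$$\Pi:={\rm bco}\{\gamma(j/n^3):1\le j\le n^3\}+n^{-1}B_1^n,$$
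which has at most $4n^4$ vertices.

The vector $\zeta:=\int_0^1\gamma'\,dW$ is standard Gaussian. The process $W_t-\langle\gamma(t),\zeta\rangle$ is uncorrelated with $\zeta$, and hence independent of it. By (F5),
$$\mathbb P\big(\sup_t|\langle\gamma(t),\zeta\rangle|\le n^{-1/2}\big)\ge\mathbb P\big(\|W\|_\infty\le n^{-1/2}\big)\ge e^{-2n}.$$
Also $\mathbb P(|\zeta|>4\sqrt n)\le e^{-4n}\,\mathbb E e^{|\zeta|^2/4}=2^{n/2}e^{-4n}$. So the set
$$U:=\{\theta:\ \sup_t|\langle\gamma(t),\theta\rangle|\le n^{-1/2},\ |\theta|\le4\sqrt n\}$$
has Gaussian measure, and hence volume, at least $e^{-3n}$. The support function of $\Pi$ is at most $5n^{-1/2}$ on $U$. Thus $|\Pi^\circ|^{1/n}\ge c\sqrt n$, and (F2) gives $|\Pi|^{1/n}\le Cn^{-3/2}$. ∎

**3. Ray majorants on non-solid generalized Orlicz spaces.** We shall place the required subgradients in the jumps of a convex function. For a finite convex $\Phi$ on $\mathbb R^m$, put
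$$J_\Phi(u):=\overline{\rm bco}\bigcup_{0\le t\le1}\big(\partial\Phi(tu)-\partial\Phi(tu)\big).$$
By the sum rule, adding a finite convex function $\Phi'$ can only enlarge $\partial\Phi(w)-\partial\Phi(w)$. In particular,
$$J_\Phi(u)\subset J_{\Phi+\Phi'}(u)\subset2R_{\Phi+\Phi'}(u).\tag{3.1}$$

LEMMA 3.1. *Let $\|\cdot\|$ be a norm on $\mathbb R^m$ whose unit ball $K$ has Banach–Mazur distance $d$ from $B_2^m$. There is an even convex $\Phi$, vanishing on $\frac19K$, such that $0\le\Phi\le9\|\cdot\|$ and*
$$K^\circ\subset Cmd\,J_\Phi(u)\qquad(\|u\|\ge1).$$
*If the norm is unconditional, the factor $d$ may be omitted.*

*Proof.* It suffices to consider $\|u\|=1$. In both cases we take
$$\Phi:=(S+4\|\cdot\|-1)_+,$$
where $S$ is even and convex with $0\le S\le5\|\cdot\|$. This $\Phi$ has the required size. Moreover, $\partial S(w)-\partial S(w)\subset J_\Phi(u)$ for $w\in[\frac12,1]u$, because the truncation is inactive near such $w$.

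*Step 3.1: General norms.* Choose coordinates in which $|w|\le\|w\|\le d|w|$. Take the functionals of (F3), and put $\ell_0:=0$, $\varepsilon:=\kappa/2$ and
$$\nu_i:=\|\cdot\|+\varepsilon|\ell_i|,\qquad S:=\frac1{2m}\sum_{i=0}^{2m}(\nu_i-1)_+\le2\|\cdot\|.$$
Call $i$ *good* if $\varepsilon|\ell_i(u)|\le1$. For good $i$, the point $u/\nu_i(u)$ lies in $[\frac12,1]u$, and the subdifferential of $(\nu_i-1)_+$ there is $[0,1]\partial\nu_i(u)$. Let $\xi$ be a subgradient of $\|\cdot\|$ at $u$. Then $J_\Phi(u)$ contains $\xi/(2m)$, from $i=0$, and $(\xi\pm\varepsilon\ell_i)/(2m)$ for a suitable sign. Hence it contains $\varepsilon\ell_i/(4m)$.

Fix $\theta\ne0$. By (F3) and the Cauchy–Schwarz inequality, a proportion at least $\kappa^2$ of the indices $1,\dots,2m$ satisfy $|\ell_i(\theta)|\ge\kappa|\theta|$. By Chebyshev's inequality, a proportion at most $\varepsilon^2<\kappa^2$ are not good. Therefore the support function of $J_\Phi(u)$ at $\theta$ is at least $\kappa^2\|\theta\|/(8md)$.

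*Step 3.2: Unconditional norms.* Use the coordinates of (F4). With $w_0:=0$, put
$$S(w):=\frac1m\sum_{i=0}^m(\|w\|+|w_i|-1)_++\frac1m\sum_{i=1}^m\sum_{k\ge0}(2^{-k}|w_i|-1)_+\le5\|w\|.$$
Let $e_i^*$ be the coordinate functionals. If $|u_i|\le1$, the first sum gives $e_i^*/(2m)\in J_\Phi(u)$, as in Step 3.1. If $|u_i|>1$, choose $k\ge0$ with $|u_i|/2<2^k\le|u_i|$. The second sum, at the point $2^ku/|u_i|$, gives $2^{-k}e_i^*/m\in J_\Phi(u)$. Since $\|(1+|u_i|)_i\|\le2$, the support function of $J_\Phi(u)$ at $\theta$ is at least
$$\frac1{2m}\max_i\frac{|\theta_i|}{1+|u_i|}\ge\frac{\|\theta\|}{4m}.\qquad∎$$

THEOREM 3.2. *Let $M$ be a Young function of $(p,q)$-growth on $\mathbb R^m$. There is a Young function $N$ with $M\le N\le2M$ and*
$$D_M(u)\subset Cm\,d(M)\,J_N(u)\qquad(u\in\mathbb R^m).$$
*In particular, $\beta(M)\le Cm\,d(M)$. If $M$ is unconditional, the factor $d(M)$ may be omitted.*

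*Proof.* For $j\in\mathbb Z$, let $\Phi_j$ be given by Lemma 3.1 for the norm $\|\cdot\|_{2^j}$. If $\Phi_j(u)\ne0$, then $\|u\|_{2^j}>\frac19$, and (1.2) gives
$$2^j\le9^qM(u),\qquad2^j\|u\|_{2^j}\le C\,2^{j(1-1/p)}M(u)^{1/p}.$$
Summing a geometric series, we obtain $\sum_j2^j\Phi_j\le C_0M$ with $C_0=C_0(p,q)$. Put
$$N:=M+C_0^{-1}\sum_{j\in\mathbb Z}2^j\Phi_j.$$
Given $u\ne0$, choose $j$ with $M(u)/2<2^j\le M(u)$. Then $\|u\|_{2^j}\ge1$. Young's inequality, Lemma 3.1 and (3.1) give
$$D_M(u)\subset3\cdot2^jK_{2^j}^\circ\subset Cm\,d(M)\,2^jJ_{\Phi_j}(u)\subset CC_0\,m\,d(M)\,J_N(u).$$
For unconditional $M$ all the norms $\|\cdot\|_{2^j}$ are unconditional, so $d(M)$ is not needed. Finally, $D_M(0)=\partial M(0)=\{0\}$ because $p>1$. ∎

THEOREM 3.3. *Let $\mu$ be nonatomic, and let $M$ be a generalized Young function on $\Omega\times\mathbb R^m$ such that every $M(s,\cdot)$ has $(p,q)$-growth. Let $g$ be a Carathéodory function, locally Lipschitz in $u$, with $g(\cdot,0)\in L^1$. The following conditions are equivalent; pointwise relations are meant for almost all $s$ and all $u$.*

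(a) *$G$ is finite and Lipschitz on a neighbourhood of $0$ in $L^M$.*

(b) *There are $\lambda>0$ and $a\in L^1_+$ such that $M^*(s,\xi/\lambda)\le a(s)+M(s,u)$ for $\xi\in\partial_Cg(s,u)$.*

(c) *There are $a\in L^1_+$ and a generalized Young function $N$, with $M\le N\le3M+a$ and $N(s,2u)\le2^{q+1}N(s,u)$, such that $(B_m)$ holds with $z=0$ and some $b$.*

(d) *$G$ is finite and Lipschitz on every ball of $L^M$.*

*Given* (b), *one can take $b=C\lambda m^{3/2}$ in* (c).

In (c) we have $L^N=L^M$ with equivalent norms, and $N$ satisfies both growth hypotheses, $(\Delta_m)$ and $(B_m)$, of [17, Corollary 5.1].

*Proof.* Clearly (d) implies (a). The other implications are Steps 3.3–3.5.

*Step 3.3:* (a) *implies* (b). Let $G$ be $L$-Lipschitz on the closed ball of radius $2r$, where $L>0$ and $0<r\le1$. The set $\mathcal D$ of pairs $(s,u)$ such that $g(s,\cdot)$ is differentiable at $u$ is product measurable, and $\nabla g$ is measurable on it.

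Let $x,v$ be measurable on a set $\Omega'$, with $(s,x(s))\in\mathcal D$ and $\langle\nabla g(s,x),v\rangle\ge0$ there. Suppose that
$$I:=\int_{\Omega'}\big(M(s,x)+M(s,v)\big)\,d\mu<\infty.$$
If $I\le r^q$, then $1_{\Omega'}x$ and $1_{\Omega'}v$ have norm at most $r$. For $0<h<1$, compare the values of $G$ at the restrictions of $x+hv$ and $x$ to the set where $g(s,x+hv)>g(s,x)$. This gives
$$\int_{\Omega'}\big(g(s,x+hv)-g(s,x)\big)_+\,d\mu\le Lhr.$$
By Fatou's lemma, $\int_{\Omega'}\langle\nabla g(s,x),v\rangle\,d\mu\le Lr$. For general $I$, split $\Omega'$ into at most $1+r^{-q}I$ pieces of the preceding kind. With $\lambda:=Lr^{1-q}$ we obtain
$$\int_{\Omega'}\big[\langle\nabla g(s,x)/\lambda,v\rangle-M(s,v)-M(s,x)\big]\,d\mu\le1.\tag{3.2}$$

Let $a(s)$ be the positive part of the supremum of the bracket over all $x,v\in\mathbb R^m$ with $(s,x)\in\mathcal D$. By the measurable projection and selection theorems [7, Chapter III], $a$ is measurable. Moreover, for each $k$ there are measurable $x,v$ on $\{a>0\}$ at which the bracket is at least $\min\{k,a/2\}$. Exhaust this set by sets with $I<\infty$, apply (3.2), and let $k\to\infty$. This gives $\int a\,d\mu\le2$.

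Thus (b) holds for ordinary gradients. It passes to convex combinations of their limits, and hence to $\partial_Cg$ by [8, Theorem 2.5.1].

*Step 3.4:* (b) *implies* (c). The construction in Theorem 3.2 can be made measurable in $s$. Fix a sequence of norms on $\mathbb R^m$ such that every norm $\|\cdot\|$ satisfies $\|\cdot\|\le\nu\le2\|\cdot\|$ for some member $\nu$. Apply Lemma 3.1 once to each member. For each $s,j$, use the first member that approximates the norm with unit ball $\{M(s,\cdot)\le2^j\}$ in this sense. Its index is measurable in $s$, since the inequalities can be tested on $\mathbb Q^m$.

The proof of Theorem 3.2, with $18$ in place of $9$, now gives a generalized Young function $N_0$ such that $M\le N_0\le2M$ and
$$D_{M(s,\cdot)}(u)\subset Cm^{3/2}J_{N_0(s,\cdot)}(u).$$
Put
$$\varphi(s,u):=\inf_{t>0}\frac{a(s)+M(s,tu)}t,\qquad N:=N_0+\varphi.$$
The function $\varphi$ is measurable in $s$, is a seminorm in $u$, and satisfies $\varphi\le M+a$. Hence $N$ satisfies the inequalities in (c).

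If $\xi\in\partial_Cg(s,u)$, then $M^*(s,\xi/(2\lambda))\le\max\{a(s),M(s,u)\}$. If the maximum is $a(s)$, Young's inequality gives $\xi/(2\lambda)\in\partial\varphi(s,0)\subset\partial N(s,0)$. Otherwise $\xi/(2\lambda)\in Cm^{3/2}R_{N(s,\cdot)}(u)$ by (3.1). This proves $(B_m)$.

*Step 3.5:* (c) *implies* (d). For $\xi\in\partial N(s,tu)$ with $|t|\le1$, we have $N^*(s,\xi)\le\langle\xi,tu\rangle\le N(s,2u)$. So $N^*(s,\cdot)\le N(s,2u)$ on $R_{N(s,\cdot)}(u)$. Take $x\ne y$ in $L^M$ and put $v:=(y-x)/\|y-x\|$. Lebourg's theorem [8, Theorem 2.3.7] and Young's inequality give
$$|g(s,y)-g(s,x)|\le b\|y-x\|\big(N(s,2x)+N(s,2y)+N(s,v)\big).$$
The integral of the last factor is bounded when $x,y$ range over a ball. ∎

**4. Lower bounds on all Orlicz spaces of $(p,q)$-growth.** In this section $M$ is a Young function of $(p,q)$-growth on $E$, and $\dim E$ may be infinite. For a locally Lipschitz $g\colon E\to\mathbb R$ and $A,b>0$, consider the following weak form of $(B_m)$:

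$(B_{A,b})$ There are a Young function $N$, a number $a\ge0$ and a bounded set $Z\subset E^*$ such that
$$N\le AM+a,\qquad\partial_Cg(u)\subset Z+bR_N(u)\quad(u\in E).$$

Here $N$ may depend on $g$, and no lower bound on $N$ is required. A single integrand will serve as a test against all $N$.

LEMMA 4.1. *There is a normalized integrand $g_M$, Lipschitz on every ball of $E$, such that $\partial_Cg_M(u)=2^{-q}\tau K_\tau^\circ$ whenever $\tau=4^{qk}$, $k\in\mathbb N$, and $\|u\|_\tau=1$. Its integral functional is Lipschitz on every ball of $L^M$.*

*Proof.* For each such $\tau$, take the function $w_\tau$ of (F6) for the norm $\|\cdot\|_\tau$, and put
$$v_\tau:={\rm dist}(w_\tau,\tfrac12\mathbb Z)\in[0,\tfrac14].$$
On the dense open set $\{4w_\tau\notin\mathbb Z\}$, the function $v_\tau$ is locally $\pm w_\tau$ plus a constant. By upper semicontinuity, $\partial_Cv_\tau=K_\tau^\circ$ everywhere. Define
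$$g_M(u):=2^{-q}\sum_{\tau=4^{qk}}\tau\min\Big\{v_\tau(u),\ \big(\tfrac12-\big|\|u\|_\tau-1\big|\big)_+\Big\}.$$
By (1.2), the term with index $\tau$ is supported in $\{2^{-q}\tau\le M\le(3/2)^q\tau\}$. These sets are disjoint, and a ball meets only finitely many of them. On such a set $\partial_Cg_M(u)\subset2^{-q}\tau K_\tau^\circ$, with equality when $\|u\|_\tau=1$. By (1.3) and convexity, $M^*\le2^{-q}\tau\le M(u)$ on $\partial_Cg_M(u)$. So $g_M$ is normalized. The last assertion follows from Lebourg's theorem and Young's inequality, as in Step 3.5. ∎

LEMMA 4.2. *Suppose that $g_M$ satisfies $(B_{A,b})$, and let $\tau=4^{qk}$ be sufficiently large. Let $\|e\|_\tau=1$, and let $H\cong\mathbb R^n$ be a subspace of $E$ with $\|e+y\|_\tau\ge1$ for $y\in H$. Put $B:=K_\tau\cap H$. Then $B^\circ\subset H^*$ lies in a symmetric polytope $\Pi$ with at most $4n^4$ vertices and*
$$|\Pi|^{1/n}\le CAb\,n^{-3/2}\big(|B^\circ|/|B|\big)^{1/(2n)}.\tag{4.1}$$

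*Proof.* Put $F:=N/(6^qA\tau)$ and $b':=12^qAb$. Fix $\delta\in(0,\frac12]$ so small that $b'C\delta^{p-1}\le\frac14$, with $C$ from Lemma 2.1. For large $\tau$, (1.2) gives
$$F(w)\le\|w\|_\tau^p+\delta^p\qquad(\|w\|_\tau\le6).$$
Since $K_\tau\subset\tau^{1/p}K_1$ and $p>1$, we also have $2^q\tau^{-1}Z\subset\frac14K_\tau^\circ$ for large $\tau$. Lemma 4.1 and $(B_{A,b})$ then give
$$K_\tau^\circ\subset\tfrac14K_\tau^\circ+b'R_F(u)\tag{4.2}$$
for $\|u\|_\tau=1$. The same holds for $\|u\|_\tau\ge1$, because $R_F$ increases along rays.

Apply Lemma 2.1 to the restriction of $F$ to $\mathbb Re\oplus H$, and restrict the functionals in (4.2) to $H$. Subgradients restrict to subgradients, and $K_\tau^\circ$ restricts onto $B^\circ$ by the Hahn–Banach theorem. Since $F$ is even, we obtain
$$B^\circ\subset\tfrac12B^\circ+b'\,{\rm bco}\,\gamma([0,1]).$$
Comparing support functions gives $B^\circ\subset2b'\,{\rm bco}\,\gamma([0,1])$. In particular, $\gamma$ spans $H^*$. Lemma 2.2 and the bound on $\mathcal E(\gamma)$ now give (4.1). ∎

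THEOREM 4.3. *Let $M$ be a Young function of $(p,q)$-growth on a separable Banach space $E$ with $\dim E\ge2$. If $g_M$ satisfies $(B_{A,b})$, then $m:=\dim E$ is finite and*
$$Ab\ge c\,m.$$
*In particular, $\beta(M)\ge cm$ on $\mathbb R^m$, and $\beta(M)=\infty$ in infinite dimension.*

*Proof.* Let $1\le n<\dim E$, and take $\tau$ as in Lemma 4.2. Choose $e$ with $\|e\|_\tau=1$, and an $n$-dimensional subspace $H$ of the kernel of a norming functional of $e$. Since $|B^\circ|\le|\Pi|$, (4.1) and (F2) give
$$cn^{-1/2}\le(|B|\,|B^\circ|)^{1/(2n)}\le CAb\,n^{-3/2}.$$
Thus $Ab\ge cn$ for every such $n$. Finally, any $b$ admissible in (1.4) gives $(B_{2,b})$ for the normalized integrand $g_M$. ∎

REMARK 4.4. Letting $N$ depend on $s$ does not help. Suppose that $\mu$ is nonatomic and that $L^M$ embeds in $L^N$ with norm at most $\rho$, where $\rho\ge1$. Then $\int M(x)\,d\mu\le\rho^{-q}$ implies $\int N(s,x)\,d\mu\le1$. Splitting and selection as in Step 3.3 show that
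$$a(s):=\sup_u\big(N(s,u)-\rho^qM(u)\big)$$
is integrable. If $g_M$ satisfies $(B_m)$, we may therefore fix a suitable $s$ and obtain $(B_{\rho^q,b})$. Hence $b\ge c\rho^{-q}m$.

In infinite dimension, $g_M$ satisfies the analogue of $(B_m)$ for no such $N$, although its integral functional is Lipschitz on every ball of $L^M$.

**5. Lower bounds on Lebesgue–Bochner spaces.** We now show that the factor $d(M)$ in Theorem 3.2 is needed, already when $M$ is a power of a norm. This uses the bound on the number of vertices in Lemma 4.2.

LEMMA 5.1. *For all large $n$ there is a set $Y$ of at most $n^7$ unit vectors in $\mathbb R^n$ with the following property. Every symmetric polytope $\Pi\supset Y\cup n^{-1}B_2^n$ with at most $4n^4$ vertices satisfies $|\Pi|>8^{-n}|B_2^n|$.*

*Proof.* Let $\Pi\supset n^{-1}B_2^n$ be a symmetric polytope with at most $4n^4$ vertices and $|\Pi|\le8^{-n}|B_2^n|$. If $v\in\Pi$, then $\Pi$ contains a cone of height $|v|$ over an $(n-1)$-dimensional ball of radius $1/n$. Since $|B_2^n|\le2|B_2^{n-1}|$, this forces $|v|\le n^n$.

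Round the vertices to the nearest points of $n^{-2}\mathbb Z^n$, and let $\Pi'$ be the convex hull of the rounded points. Each vertex moves by at most $1/(2n)$, so $\Pi\subset2\Pi'\subset3\Pi$. Hence $2\Pi'$ contains $0$ and has volume at most $\frac12|B_2^n|$. It therefore covers at most half of the unit sphere.

At most $(3n^{n+2})^{4n^5}$ polytopes $\Pi'$ arise in this way. For each of them, $n^7$ independent uniform unit vectors all lie in $2\Pi'$ with probability at most $2^{-n^7}$. For large $n$ these probabilities sum to less than $1$. So some choice of $Y$ lies in no $2\Pi'$, and hence in no $\Pi$ of the above kind. ∎

THEOREM 5.2. *Let $m\ge2$, $1<p<\infty$ and $1\le d\le\sqrt{m/\log m}$. There is a norm on $\mathbb R^m$ such that $M(u):=\|u\|^p$ satisfies $d(M)\le d$, and $(B_{A,b})$ for $g_M$ implies*
$$Ab\ge c\,m\,d.$$

*Proof.* For bounded $m$, apply Theorem 4.3 to the Euclidean norm. So let $n:=m-1$ be large. Take $Y$ from Lemma 5.1, and let $B$ be the polar of ${\rm bco}(Y\cup d^{-1}B_2^n)$. Its norm is
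$$\|y\|_B=\max\Big\{|y|/d,\ \max_{v\in Y}|\langle v,y\rangle|\Big\}.$$
On $\mathbb R\oplus\mathbb R^n$ put $\|(t,y)\|:=(t^2+\|y\|_B^2)^{1/2}$. Then $|u|/d\le\|u\|\le|u|$, so $d(M)\le d$.

By the standard subgaussian estimate on the sphere (see [4]), the spherical mean of $\|\cdot\|_B$ is at most
$$1/d+C\sqrt{(\log n)/n}\le C/d.$$
Polar coordinates and Jensen's inequality give $|B|^{1/n}\ge cd\,|B_2^n|^{1/n}$. By (F2), it follows that $(|B^\circ|/|B|)^{1/(2n)}\le C/d$.

All the sets $K_\tau$ are homothetic, and the conclusion of Lemma 4.2 is invariant under dilations. That lemma therefore provides a symmetric polytope $\Pi\supset B^\circ\supset Y\cup n^{-1}B_2^n$ with at most $4n^4$ vertices which satisfies (4.1). By Lemma 5.1,
$$cn^{-1/2}\le|\Pi|^{1/n}\le CAb\,n^{-3/2}d^{-1}.\qquad∎$$

COROLLARY 5.3 (of Theorems 3.2, 4.3, 5.2). *Let $m\ge2$, and let $M$ range over the Young functions of $(p,q)$-growth on $\mathbb R^m$.*

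1) *If $M$ is unconditional, in particular if it depends only on $|u|$, then $cm\le\beta(M)\le Cm$.*

2) *If $1\le d\le\sqrt{m/\log m}$, then $c\,md\le\sup\{\beta(M):d(M)\le d\}\le C\,md$.*

3) *We have $c\,m^{3/2}/\sqrt{\log m}\le\sup_M\beta(M)\le C\,m^{3/2}$.*

**6. Ray majorants on a non-reflexive Orlicz space.** The assumption $p>1$ cannot be dropped from Theorem 3.3. Let $\Omega=[0,1]$ and $M(u):=|u_1|+u_2^2$. Then (1.1) holds with $p=1$ and $q=2$, and $L^M=L^1\times L^2$.

THEOREM 6.1. *The integral functional of $g(u):=(1+u_1^2)^{1/4}\sin u_2$ is Lipschitz on every ball of $L^1\times L^2$. Nevertheless, for this $M$, the integrand $g$ satisfies $(B_{A,b})$ for no $A,b$.*

*Proof.* The first assertion follows from $|\partial_1g|\le1$, $|\partial_2g|^2\le1+|u_1|$ and the Cauchy–Schwarz inequality.

Let $N\le AM+a$ be a Young function. Put
$$\alpha:=\lim_{t\to\infty}N(t,0)/t\le A,\qquad\varepsilon(t):=\alpha t-N(t,0)\quad(t\ge0).$$
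The function $\varepsilon$ is nonnegative and nondecreasing, and $\varepsilon(t)=o(t)$. The asymptotic slope of a finite convex function is the same on parallel rays. Hence $N(t,y)\le N(0,y)+\alpha t$ for $t\ge0$.

If $0\le t\le T$ and $\xi\in\partial N(t,0)$, then
$$\xi_2y\le N(t,y)-N(t,0)\le Ay^2+a+\varepsilon(T)\qquad(y\in\mathbb R).$$
Consequently $|\xi_2|\le2\sqrt{A(a+\varepsilon(T))}=o(\sqrt T)$ on $R_N((T,0))$. But $\partial_2g(T,0)\ge\sqrt T$, so the inclusion in $(B_{A,b})$ fails for large $T$. ∎
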